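\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\rr}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\vol}{vol}

\title[Support vectors of Tverberg-type SVMs]{The optimal number of support vectors for Tverberg-type multi-class SVMs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\subjclass{52A35, 52C35, 62R07}
\keywords{Support vector machine, Tverberg's theorem, Helly's theorem, coreset}

\begin{document}

\begin{abstract}
Sober\'on constructed multi-class support vector machines for $k$ classes in $\rr^d$ whose convex hulls have no common point, and showed that they are determined by $(d+1)(k-1)$ data points. Under the same hypothesis, we give a model that has the largest possible margin and is determined by $(d+1)\min\{k-1,d\}$ points. For every $k$ and $d$, no measurable model can use fewer. If the radius of the data is at most $\rho$ times the optimal margin, we show that
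$\Theta\big(\min\{d,\rho^2/\eps\}\cdot\min\{k,d,\rho^2/\eps^2\}\big)$
points are needed in the worst case for this model to retain a $1-\eps$ fraction of the margin. In particular $O(\rho^4/\eps^3)$ points suffice for any dimension and any number of classes, and no other model achieves a smaller order.
\end{abstract}

\maketitle

\section{Introduction}

A support vector machine (SVM) separates two finite sets in $\rr^d$ by the hyperplane that stays as far as possible from both \cite{BGV}. Its output depends on very little of the data. At most $d+1$ points, the support vectors, determine the hyperplane. Moreover, if the radius of the data is $\rho$ times the margin, then $O(\rho^2/\eps)$ points give a hyperplane with a $1-\eps$ fraction of the margin, and this order is optimal, as shown by G\"artner and Jaggi \cite{GJ}. Such bounds control both the size of the classifier and its error on new data.

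There are many extensions of SVMs to $k$ classes. Some combine binary SVMs, and others solve a single optimization problem \cite{CS, MPRS, JKZSM}. The extension that concerns us comes from discrete geometry. Veelaert \cite{Vee} and Adams, Farnell, and Story \cite{AFS} showed that the support vectors of a binary SVM project to a Radon partition in the separating hyperplane. The analogue of Radon's theorem for $k$ parts is Tverberg's theorem \cite{Tve}: \textit{any $(d+1)(k-1)+1$ points of $\rr^d$ can be divided into $k$ parts whose convex hulls share a point.}

Sober\'on \cite{Sob} used the tensor proof of Tverberg's theorem, due to Sarkaria \cite{Sar} and to B\'ar\'any and Onn \cite{BO}, to define two multi-class models, (simple TSVM) and (TSVM). Their input is a family of finite sets $A_1,\dots,A_k\subset\rr^d$ with $\bigcap_i\conv A_i=\emptyset$. Their output is a family of closed half-spaces $H_i\supset A_i$ with $\bigcap_i H_i=\emptyset$, so at least one label is ruled out at each point of space. He proved that both models are determined by at most $(d+1)(k-1)$ support vectors. We are not aware of a later improvement of this bound, or of a lower bound for $k\ge3$.

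In this paper we find the optimal number of support vectors for this task. We introduce a largest-margin model, (MTSVM), which needs only the hypothesis above, commutes with isometries, and is the usual SVM when $k=2$. Our main results are the following.
\begin{itemize}
\item The model (MTSVM) is determined by at most
\[
(d+1)\min\{k-1,d\}
\]
support vectors (Theorem \ref{thm:support}). For all $k\ge 2$ and $d\ge1$, no Borel measurable model has a smaller bound, even if it may output arbitrary closed convex sets (Theorem \ref{thm:exact-lower}). Thus we lower Sober\'on's bound for every $k\ge d+2$, and show that it cannot be lowered for $k\le d+1$.
\item Suppose the data lies in a ball whose radius is $\rho\ge2$ times the optimal margin. The worst-case number of points on which (MTSVM) must be trained to achieve a $1-\eps$ fraction of that margin on all the data is, up to absolute constants,
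\[
\min\Big\{d,\frac{\rho^2}{\eps}\Big\}\cdot\min\Big\{k,d,\frac{\rho^2}{\eps^2}\Big\}
\]
(Theorems \ref{thm:margin-upper} and \ref{thm:margin-lower}). In high dimension the lower bound holds for every model (Theorem \ref{thm:margin-any}). The binary rate $\rho^2/\eps$ therefore grows linearly with $k$ until it reaches $\rho^4/\eps^3$, and then stops growing.
\end{itemize}
Table \ref{tab:comparison} summarizes these bounds, together with the cost of training.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|c|c|}
\hline
 & (TSVM) \cite{Sob} & (MTSVM)\\
\hline
Support vectors & $(d+1)(k-1)$ & $(d+1)\min\{k-1,d\}$\\
\hline
Points for a $1-\eps$ fraction & no bound given & $O\big(\eps^{-1}\rho^2\min\{k,\eps^{-2}\rho^2\}\big)$\\
of the optimal margin, any $d$ & & \\
\hline
Expected time for $n$ points & $O_{d,k}(n)$ & $O_d(n\log k)$\\
\hline
\end{tabular}
\medskip
\caption{The first two bounds for (MTSVM) are optimal. Subscripts list the parameters on which the implied constants depend.}
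\label{tab:comparison}
\end{table}

We allow $H_i=\rr^d$ as a degenerate half-space. This already occurs in \cite{Sob}: for the classes $\{-1\},\{1\},\{-2,2\}$ in $\rr$, symmetry forces (simple TSVM) to return $H_3=\rr$. Our model uses this freedom more heavily, since it gives proper half-spaces only to a set of at most $d+1$ classes that determines the margin. A change of model is unavoidable for a bound independent of $k$, because (TSVM) needs a point of every class to be defined.

Several of our ingredients are known. The model is built on the smallest ball that meets all the convex hulls. Nam, An, and Salinas \cite{NAS} studied this ball and showed that $d+1$ of the sets determine it. Zheng and Tan \cite{ZT} gave approximation algorithms for it and noted that for two polytopes it corresponds to the binary SVM. A related multi-class model, based on the scatter of class prototypes around their mean, is due to Jenssen et al.\ \cite{JKZSM}. Our upper bound under a margin condition uses Maurey's sampling argument \cite{Pis}, in a step close to the no-dimension Helly theorem of Adiprasito, B\'ar\'any, Mustafa, and Terpai \cite{ABMT}. It also uses an exchange argument from the theory of coresets \cite{BC, Cla10, GJ}. The regular simplex and the orthonormal frames in Section \ref{sec:margin-lower} are the usual extremal examples in those two subjects. Our construction combines them so that their costs multiply.

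Sections \ref{sec:balls} and \ref{sec:tools} collect the geometric and linear-algebraic facts we need. The model and the bound on its support vectors are in Section \ref{sec:construction}, and the matching lower bound is in Section \ref{sec:exact-lower}. Sections \ref{sec:margin-upper} and \ref{sec:margin-lower} treat data with a large margin, and Section \ref{sec:computation} treats computation.

\section{Margins and intersecting balls}\label{sec:balls}

Fix $k\ge2$ and $d\ge1$. A \textit{data set} is a tuple $A=(A_1,\dots,A_k)$ of finite subsets of $\rr^d$, called classes. We write $|A|=\sum_i|A_i|$, and $B\subset A$ if $B_i\subset A_i$ for all $i$. Classes may be empty, and empty classes are ignored. For $J\subset[k]$, the data set $A_J$ is obtained by emptying the classes outside $J$. Let
\[
\gamma(A)=\min_{c\in\rr^d}\ \max_{i:\,A_i\neq\emptyset}\dist(c,\conv A_i),
\]
with $\gamma(A)=0$ if all classes are empty. A point $c$ attaining the minimum is a \textit{center} of $A$. We call $A$ \textit{separable} if $\gamma(A)>0$, that is, if the convex hulls of its non-empty classes have no common point.

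A \textit{classifier} is a tuple $G=(G_1,\dots,G_k)$ with $\bigcap_iG_i=\emptyset$, where each $G_i$ is an open half-space or $\rr^d$. Its \textit{margin} on $A$ is
\[
\min\{\dist(x,\rr^d\setminus G_i): i\in[k],\ x\in A_i\},
\]
where the distance to the empty set is infinite. If the margin is $t>0$, then moving each boundary inward by $t$ gives closed half-spaces $H_i\supset A_i$ with empty intersection.

\begin{lemma}\label{lem:weak}
If no class of $A$ is empty, every classifier has margin at most $\gamma(A)$ on $A$.
\end{lemma}

\begin{proof}
A center $c$ lies outside some $G_i=\{x:\ip{u}{x}>b\}$, where $\|u\|=1$. The point of $\conv A_i$ closest to $c$ satisfies $\ip{u}{x}\le b+\gamma(A)$. Hence some point of $A_i$ satisfies this inequality as well.
\end{proof}

Let $c$ be a point for which $r=\max_i\dist(c,\conv A_i)$ is positive. A class is \textit{tight} at $c$ if it attains this maximum. For a tight class $i$, write the point of $\conv A_i$ closest to $c$ as $c+ru_i$. Then $u_i$ is a unit vector and
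\begin{equation}\label{eq:nearest}
\ip{u_i}{x-c}\ge r\qquad\text{for all }x\in\conv A_i.
\end{equation}
The next lemma is the standard optimality condition for intersecting balls; compare \cite{NAS}.

\begin{lemma}\label{lem:center}
With this notation, every $J\subset[k]$ satisfies $\gamma(A_J)\le r$. Equality holds if and only if $0\in\conv\{u_i: i\in J,\ i\text{ is tight at }c\}$.
\end{lemma}

\begin{proof}
The inequality is clear. If the origin is not in the convex hull, some vector $h$ has $\ip{h}{u_i}>0$ for all tight $i\in J$. A small displacement of $c$ in the direction $h$ makes the distance to each non-empty class of $A_J$ smaller than $r$.

Now suppose that $\sum\lambda_iu_i=0$ is a convex combination over tight classes in $J$. For any $z\in\rr^d$ and any $x_i\in\conv A_i$, inequality \eqref{eq:nearest} gives
\begin{equation}\label{eq:chain}
r\le\sum\lambda_i\ip{u_i}{x_i-c}=\sum\lambda_i\ip{u_i}{x_i-z}\le\sum\lambda_i\|x_i-z\|.
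\end{equation}
Therefore $\gamma(A_J)\ge r$.
\end{proof}

A \textit{basis} of a separable data set $A$ is an inclusion-minimal set $I\subset[k]$ with $\gamma(A_I)=\gamma(A)$. By Lemma \ref{lem:center}, for any center $c$, the bases are exactly the minimal sets $I$ of tight classes with $0\in\conv\{u_i:i\in I\}$. In particular $2\le|I|\le\min\{k,d+1\}$ by Carath\'eodory's theorem, and there is a convex combination
\begin{equation}\label{eq:lambda}
\sum_{i\in I}\lambda_iu_i=0\qquad\text{with all }\lambda_i>0.
\end{equation}

\begin{lemma}\label{lem:unique}
If $I$ is a basis and $i\in I$, then $u_i$ and $\ip{u_i}{c}$ do not depend on the center $c$.
\end{lemma}

\begin{proof}
Let $z$ be another center and let $x_i$ be the point of $\conv A_i$ closest to $z$. Then \eqref{eq:chain}, with $r=\gamma(A)$ and the coefficients from \eqref{eq:lambda}, is a chain of equalities. Since all $\lambda_i$ are positive, $x_i-z=ru_i$ and $\ip{u_i}{x_i-c}=r$ for every $i\in I$. The first equation shows that $z$ gives the same vector $u_i$. The two together give $\ip{u_i}{z}=\ip{u_i}{c}$.
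\end{proof}

\section{Linear-algebraic tools}\label{sec:tools}

We recall Sarkaria's lift \cite{Sar, BO} in the labeled form used in \cite{Sob}. For $m\ge2$, let $v_1,\dots,v_m\in\rr^{m-1}$ be unit vectors with $\ip{v_i}{v_j}=-1/(m-1)$ for $i\ne j$. Up to scaling, their only linear dependence is $\sum_iv_i=0$. Write $\bar x=(x,1)\in\rr^{d+1}$. Given finite sets $X_1,\dots,X_m\subset\rr^d$, the \textit{lift} of a point $x\in X_i$ is $\bar x\otimes v_i\in\rr^{(d+1)(m-1)}$.

\begin{lemma}\label{lem:lift}
\begin{enumerate}
\item We have $\sum_i\sum_{x\in X_i}\alpha_{i,x}\,\bar x\otimes v_i=0$ if and only if the vector $\sum_{x\in X_i}\alpha_{i,x}\bar x$ is the same for all $i$.
\item We have $\bigcap_{i=1}^m\conv X_i\ne\emptyset$ if and only if the origin is a convex combination of the lifts.
\item If $f_1,\dots,f_m$ are affine functions on $\rr^d$ with sum zero, there is a linear functional $\ell$ with $\ell(\bar x\otimes v_i)=f_i(x)$ for all $x\in\rr^d$ and $i\in[m]$.
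\end{enumerate}
\end{lemma}

\begin{proof}
The vectors $v_1,\dots,v_{m-1}$ form a basis of $\rr^{m-1}$, and $\sum_{i\le m}y_i\otimes v_i=\sum_{i<m}(y_i-y_m)\otimes v_i$. This proves (1). In a convex combination of the lifts equal to zero, the last coordinate in (1) shows that each $X_i$ has total weight $1/m$. The other coordinates then give a common point of the convex hulls. This argument can be reversed, which proves (2). For (3), the conditions with $i<m$ define $\ell$, and the condition with $i=m$ follows by adding them.
\end{proof}

\section{Construction and basic properties of the model}\label{sec:construction}

\begin{definition}[MTSVM]
Let $A$ be separable and let $c$ be a center of $A$. Let $I$ be the basis of $A$ for which $\sum_{i\in I}2^i$ is smallest. The (MTSVM) of $A$ consists of the sets
\[
G_i=\{x:\ip{u_i}{x-c}>0\},\qquad H_i=\{x:\ip{u_i}{x-c}\ge\gamma(A)\}\qquad\text{for }i\in I,
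\]
and $G_i=H_i=\rr^d$ for $i\notin I$.
\end{definition}

By Lemma \ref{lem:unique}, the choice of $c$ is irrelevant. The order of the labels is used only to break ties between bases.

\begin{theorem}\label{thm:basic}
The (MTSVM) of a separable data set $A$ satisfies $A_i\subset H_i$ for all $i$ and $\bigcap_iH_i=\emptyset$. The tuple $G$ is a classifier with margin $\gamma(A)$ on $A$, which is the largest possible if no class is empty. The model commutes with isometries of $\rr^d$, and for $k=2$ it is the largest-margin SVM.
\end{theorem}

\begin{proof}
By \eqref{eq:lambda}, the function $\sum_{i\in I}\lambda_i\ip{u_i}{x-c}$ vanishes identically, so $\bigcap_iG_i=\emptyset$. By \eqref{eq:nearest} we have $A_i\subset H_i\subset G_i$. The margin is exactly $\gamma(A)$ because $c+\gamma(A)u_i\in\conv A_i$ for $i\in I$, and it is optimal by Lemma \ref{lem:weak}. Isometries preserve bases, centers, and closest points. Finally, if $k=2$ then $u_2=-u_1$, so $G_1$ and $G_2$ are the two sides of a hyperplane of largest margin.
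\end{proof}

The Radon partition of \cite{Vee, AFS} now becomes a Tverberg partition.

\begin{lemma}\label{lem:projection}
For $i\in I$, let $P_i$ be the orthogonal projection of $A_i\cap\partial H_i$ onto $\partial G_i$. Then $\bigcap_{i\in I}\conv P_i\neq\emptyset$.
\end{lemma}

\begin{proof}
The point $c+\gamma(A)u_i$ lies in $\conv A_i$ and in its supporting hyperplane $\partial H_i$, so it lies in $\conv(A_i\cap\partial H_i)$. On $\partial H_i$ the projection is the translation by $-\gamma(A)u_i$. Hence $c\in\conv P_i$ for every $i\in I$.
\end{proof}

To count support vectors we lift these projections, rather than the data.

\begin{theorem}\label{thm:support}
Let $A$ be a separable data set, and let $I$ be the basis used by its (MTSVM). There is a separable $A'\subset A$ with the same (MTSVM) as $A$ and with
\[
|A'|\le(d+1)(|I|-1)\le(d+1)\min\{k-1,d\}.
\]
\end{theorem}

\begin{proof}
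Put $\gamma=\gamma(A)$ and $N=(d+1)(|I|-1)$. Lift the sets $P_i$, $i\in I$, to $\rr^N$. By Lemmas \ref{lem:projection} and \ref{lem:lift}(2), the origin is in the convex hull of the lifts. The functions $f_i(x)=\lambda_i\ip{u_i}{x-c}$ are non-zero and have sum zero, and $f_i$ vanishes on $P_i$. By Lemma \ref{lem:lift}(3), the lifts lie in a linear subspace of dimension $N-1$. By Carath\'eodory's theorem, the origin is a convex combination of at most $N$ of them. We obtain subsets $P_i'\subset P_i$, of total size at most $N$, and a point $c'\in\bigcap_{i\in I}\conv P_i'$.

Set $A_i'=P_i'+\gamma u_i\subset A_i$ for $i\in I$, and $A_i'=\emptyset$ otherwise. For $i\in I$ we have $c'\in\partial G_i$ and $c'+\gamma u_i\in\conv A_i'\subset\partial H_i$. Thus $c'+\gamma u_i$ is the point of $\conv A_i'$ closest to $c'$. Lemma \ref{lem:center}, applied to $A'$ and $c'$, shows that $\gamma(A')=\gamma$, that $c'$ is a center of $A'$, and that $I$ is the only basis of $A'$. Since $\ip{u_i}{c'}=\ip{u_i}{c}$ for $i\in I$, the two data sets have the same (MTSVM).
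\end{proof}

The compression argument of Littlestone and Warmuth \cite{LW} turns this into an error bound that does not grow with $k$ once $k>d$.

\begin{corollary}
Let $N=(d+1)\min\{k-1,d\}$, $n>N$, and $0<\delta<1$. Draw $n$ independent labeled points from a distribution on $\rr^d\times[k]$. With probability at least $1-\delta$, if the sample is separable then its (MTSVM) satisfies, for a new labeled point $(x,i)$,
\[
\Pr[x\notin H_i]\le\frac{N\ln(en/N)+\ln(1/\delta)}{n-N}.
\]
\end{corollary}

\begin{proof}
Let $\beta$ be the right-hand side, and fix a set of at most $N$ positions in the sample. The probability that these points define an (MTSVM) which has error greater than $\beta$ and contains all the other sample points is at most $e^{-\beta(n-N)}$. There are at most $(en/N)^N$ such sets of positions. Theorem \ref{thm:support} and a union bound finish the proof.
\end{proof}

\section{Optimality of the number of support vectors}\label{sec:exact-lower}

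A \textit{rule} $M$ assigns to each data set $B$ closed convex sets $M_1(B),\dots,M_k(B)\subset\rr^d$ with empty intersection. A model that is undefined for some $B$ becomes a rule by returning empty sets there. A rule is \textit{Borel} if, for each $i$ and each choice of class sizes, the condition $x\in M_i(B)$ defines a Borel set in the coordinates of $x$ and $B$. This includes every model with a semialgebraic definition, such as (MTSVM) and the models of \cite{Sob}.

\begin{theorem}\label{thm:exact-lower}
For every $k\ge2$, $d\ge1$, and every Borel rule $M$, there is a separable data set $A$ without empty classes with the following property. If $B\subset A$ and $A_i\subset M_i(B)$ for all $i$, then $|B|\ge(d+1)\min\{k-1,d\}$.
\end{theorem}

We perturb a Tverberg partition that has one point fewer than Tverberg's theorem asks for. A rule that does not see one of the points cannot tell how close the convex hulls are to meeting.

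\begin{proof}
Let $m=\min\{k,d+1\}$ and $N=(d+1)(m-1)$. Regard $\rr^{m-1}$, which contains $v_1,\dots,v_m$, as a subspace of $\rr^d$. Let $L_i=v_i^\perp\subset\rr^d$ for $i<m$, and let $L_m=v_m^\perp\cap\rr^{m-1}$. These subspaces intersect only at the origin. Let $X_i$ be a set of $\dim L_i+1$ affinely independent points of $L_i$ with barycenter $0$. In total there are $(m-1)d+(m-1)=N$ labeled points. Call them $x_1,\dots,x_N$, and let $i(j)$ be the label of $x_j$.

In a linear dependence among the $N$ lifts, the common vector in Lemma \ref{lem:lift}(1) has the form $(y,\alpha)$ with $y\in\bigcap_iL_i=\{0\}$. By affine independence, every point of $X_i$ then has coefficient $\alpha/|X_i|$. So the lifts have exactly one linear dependence up to scaling, and its coefficients can be taken to be all positive. Let $\ell$ be the functional given by Lemma \ref{lem:lift}(3) for $f_i(x)=\ip{v_i}{x}$. All the lifts lie in $\ker\ell$, and any $N-1$ of them form a basis of $\ker\ell$.

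For $t\in[-1,1]^N$, define $A(t)$ by placing the point $x_j+t_jv_{i(j)}$ in class $i(j)$, for each $j$. Each class with label greater than $m$ is the vertex set of a fixed simplex containing these $N$ moving points for all $t$. Let $F(t)$ be the determinant of the $N\times N$ matrix whose columns are the lifts of the moving points. Then $F(0)=0$. The functional $\ell$ takes the value $1$ on the derivative of the $j$th column with respect to $t_j$. Therefore $\partial_jF(0)\ne0$ for every $j$.

Choose a closed cube $Q\subset[-1,1]^N$ centered at $0$, and constants $a,b>0$, such that on $Q$
\begin{enumerate}
\item[(a)] $a\le|\partial_jF|\le b$ for every $j$, and
\item[(b)] $A(t)$ is separable if and only if $F(t)\neq0$.
\end{enumerate}
To see that (b) holds on a small cube, use Lemma \ref{lem:lift}(2). If $F(t)\ne0$, the lifts are linearly independent, so their convex hull misses the origin. If $F(t)=0$ and $t$ is small, then by compactness a unit vector in the kernel of the matrix is close to a unit vector in the kernel at $t=0$. Its entries then all have the same sign, so the origin is in the convex hull of the lifts.

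Let $Z_\delta=\{t\in Q:0<|F(t)|\le\delta\}$. Consider the segments that cross $Q$ parallel to the first axis and pass sufficiently close to the origin. At the two ends of such a segment, $F$ has opposite signs and is bounded away from zero. For small $\delta$, each of them meets $Z_\delta$ in length at least $2\delta/b$. Hence there is a $\kappa>0$ such that
\begin{equation}\label{eq:slab}
\vol Z_\delta\ge\kappa\delta\qquad\text{for all small }\delta>0.
\end{equation}

List the points of $A(t)$ in a fixed order. For a set $\sigma$ of fewer than $N$ positions in the list, let $B_\sigma(t)\subset A(t)$ be the corresponding subset, and consider the Borel set
\[
E_\sigma=\{t\in Q: A_i(t)\subset M_i(B_\sigma(t))\text{ for all }i\}.
\]
Since the sets $M_i$ are convex and have empty intersection, (b) shows that $F$ has no zero in $E_\sigma$. The set $\sigma$ omits some moving point, say the $j$th. Along a line parallel to the $j$th axis, $B_\sigma(t)$ is constant. Since the sets $M_i$ are closed, the line meets $E_\sigma$ in a compact set. On this compact set $|F|$ is bounded away from zero, so the line misses $E_\sigma\cap Z_\delta$ once $\delta$ is small enough. For every $\delta$, the line meets $Z_\delta$ in length at most $2\delta/a$, by (a). Fubini's theorem and dominated convergence give
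\[
\lim_{\delta\to0}\ \delta^{-1}\vol(E_\sigma\cap Z_\delta)=0.
\]
There are finitely many sets $\sigma$. By \eqref{eq:slab}, for small $\delta$ some $t\in Z_\delta$ lies in no $E_\sigma$. The data set $A(t)$ has the required property.
\end{proof}

\section{Support vectors for data with a large margin}\label{sec:margin-upper}

The data sets of the previous section have a very small margin. We now show that fewer points suffice when this is excluded. For $\rho\ge2$, call a separable data set $A$ \textit{$\rho$-bounded} if it lies in a ball of radius $\rho\gamma(A)$. For $0<\eps<1$, put
\[
s=s(d,k,\rho,\eps)=\min\{d,\rho^2/\eps\}\cdot\min\{k,d,\rho^2/\eps^2\}.
\]
We first reduce the number of classes, and then the number of points in each class.

\begin{lemma}\label{lem:classes}
Let $A$ be $\rho$-bounded and let $q$ be a positive integer. There is a set $J$ of at most $\min\{k,d+1,q\}$ non-empty classes such that $\gamma(A_J)\ge(1-2\rho/\sqrt q)\,\gamma(A)$.
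\end{lemma}

\begin{proof}
Put $\gamma=\gamma(A)$ and fix a ball of radius $\rho\gamma$ containing $A$. Projecting a point onto this ball does not increase its distance to any $\conv A_i$, so we may choose all centers in the ball. Take a center $c$ of $A$, a basis $I$, and coefficients as in \eqref{eq:lambda}. Draw $i_1,\dots,i_q\in I$ independently with probabilities $\lambda_i$, and let $u=\frac1q\sum_ju_{i_j}$. The expectation of $\|u\|^2$ is $1/q$, so we can fix an outcome with $\|u\|\le1/\sqrt q$.

Let $J=\{i_1,\dots,i_q\}\subset I$, let $z$ be a center of $A_J$, and let $x_j$ be the point of $\conv A_{i_j}$ closest to $z$. By \eqref{eq:nearest},
\[
\gamma(A_J)\ge\frac1q\sum_{j=1}^q\ip{u_{i_j}}{x_j-z}\ge\gamma-\ip{u}{z-c}\ge\gamma-\frac{2\rho\gamma}{\sqrt q}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:exchange}
Let $X\subset\rr^d$ be a finite set of diameter at most $D$, and let $p$ be a positive integer. Let $y$ have the smallest norm among all convex combinations of at most $p$ points of $X$. Then $\ip{y}{x}\ge\|y\|^2-D^2/(2p)$ for every $x\in X$.
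\end{lemma}

\begin{proof}
Write $y$ as a convex combination, with positive coefficients, of a set $Y\subset X$ with $|Y|\le p$. As $y$ is the point of $\conv Y$ closest to the origin, $\ip{y}{b}=\|y\|^2$ for all $b\in Y$. Fix $x\in X$ and suppose that $g=\|y\|^2-\ip{y}{x}$ is positive. Then $|Y|=p$, since otherwise we could decrease the norm by moving $y$ towards $x$. Some $b\in Y$ therefore has coefficient $\alpha\le1/p$. The point $y+\alpha(x-b)$ is again a convex combination of at most $p$ points of $X$, so
\[
\|y\|^2\le\|y+\alpha(x-b)\|^2\le\|y\|^2-2\alpha g+\alpha^2D^2.
\]
Hence $g\le\alpha D^2/2\le D^2/(2p)$.
\end{proof}

It is not enough to apply Lemma \ref{lem:exchange} to each class at a center of $A$. This changes the normal vectors slightly and destroys the dependence \eqref{eq:lambda}, so the new half-spaces may intersect. We therefore choose the subsets and the center together.

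\begin{theorem}\label{thm:margin-upper}
Let $A$ be $\rho$-bounded and let $0<\eps<1$. There is a separable $A'\subset A$ with
\[
|A'|\le\min\Big\{d+1,\Big\lceil\frac{8\rho^2}{\eps}\Big\rceil\Big\}\cdot\min\Big\{k,d+1,\Big\lceil\frac{16\rho^2}{\eps^2}\Big\rceil\Big\}\le153\,s
\]
whose (MTSVM) has margin at least $(1-\eps)\gamma(A)$ on all of $A$.
\end{theorem}

\begin{proof}
Put $\gamma=\gamma(A)$, $p=\lceil8\rho^2/\eps\rceil$, and $q=\lceil16\rho^2/\eps^2\rceil$. Lemma \ref{lem:classes} gives a set $J$ with $\gamma(A_J)\ge(1-\eps/2)\gamma$. Consider all pairs $(B,c)$ in which $B\subset A_J$ satisfies $1\le|B_i|\le p$ for all $i\in J$, and $c$ is a center of $B$. Choose a pair for which $r=\gamma(B)$ is smallest and, subject to this, the number of classes of $B$ tight at $c$ is smallest. Since $B$ and $A_J$ have the same non-empty classes,
\[
r\ge\gamma(A_J)\ge(1-\eps/2)\gamma\ge\gamma/2.
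\]

Let $i$ be tight at $c$. We claim that no set of at most $p$ points of $A_i$ has its convex hull at distance less than $r$ from $c$. Otherwise, replace $B_i$ by such a set. All the convex hulls are still within distance $r$ of $c$. By the minimality of $r$, the point $c$ is a center of the new data set, with the same value $r$. It has fewer tight classes, a contradiction.

We can thus apply Lemma \ref{lem:exchange} with $X=A_i-c$, $y=ru_i$, and $D=2\rho\gamma$. For every $x\in A_i$ we get
\[
\ip{u_i}{x-c}\ge r-\frac{2\rho^2\gamma^2}{pr}\ge\Big(1-\frac\eps2\Big)\gamma-\frac{4\rho^2\gamma}{p}\ge(1-\eps)\gamma.
\]
In the (MTSVM) of $B$, each $G_i\neq\rr^d$ equals $\{x:\ip{u_i}{x-c}>0\}$ for a class $i$ tight at $c$. Its margin on $A$ is therefore at least $(1-\eps)\gamma$. Finally, Theorem \ref{thm:support} gives $A'\subset B$ with the same (MTSVM), and $|A'|\le\min\{d+1,p\}\,|J|$.
\end{proof}

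\section{Lower bounds for data with a large margin}\label{sec:margin-lower}

Both lower bounds in this section use the same construction. Fix $\rho\ge2$ and $0<\eps<1$. Let $m$ be an even integer and $p$ an integer such that
\begin{equation}\label{eq:mp}
2\le m\le\min\Big\{k,\frac{\rho^2}{256\,\eps^2}\Big\},\qquad 1\le p\le\frac{\rho^2}{1024\,\eps}.
\end{equation}
Split $\rr^d$ orthogonally as $\rr^{m-1}\oplus\rr^{d-m+1}$. The first summand contains $v_1,\dots,v_m$. In the second, suppose we are given vectors $e_{ij}$, for $i\in[m]$ and $j\in[p]$, such that $e_{i1},\dots,e_{ip}$ are orthonormal for each $i$ and $\sum_{i,j}e_{ij}=0$.

Let $\mathcal J$ be the family of subsets of $[m]$ with at most $3m/4$ elements. Put
\[
T=8\sqrt{\eps p},\qquad z_J=8\eps\,\frac{m-1}{m}\sum_{i\in J}v_i\quad\text{for }J\in\mathcal J.
\]
For $i\le m$, define
\[
A_i=\{z_J+(1-\eps)v_i: J\in\mathcal J,\ i\in J\}\ \cup\ \{z_J+(1-\eps)v_i+Te_{ij}: J\in\mathcal J,\ i\notin J,\ j\in[p]\}.
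\]
For $m<i\le k$, define $A_i=\{z_J:J\in\mathcal J\}$. No class is empty.

Let $\tau=(1-\eps)(\sqrt{1+\eps}-1)/T>0$. Given a classifier $G$, we say that a class $i\le m$ is \textit{tilted} if $G_i\ne\rr^d$ and the inner unit normal $u_i$ of $G_i$ satisfies $\ip{u_i}{e_{ij}}\ge\tau$ for all $j\in[p]$.

\begin{lemma}\label{lem:tilt}
The data set $A$ is $\rho$-bounded. If a classifier has margin at least $(1-\eps)\gamma(A)$ on $A$, then more than $3m/4$ classes are tilted.
\end{lemma}

\begin{proof}
For $J\in\mathcal J$ and $i\in[m]$, the inner products of the vectors $v_i$ give
\[
\ip{v_i}{z_J}=\begin{cases}8\eps(1-|J|/m)\ge2\eps&\text{if }i\in J,\\ -8\eps|J|/m\ge-6\eps&\text{if }i\notin J,\end{cases}
\qquad\|z_J\|\le4\eps\sqrt m.
\]
Let $w_i=v_i+(8\eps/T)\sum_je_{ij}$ for $i\le m$. Then $\sum_iw_i=0$, $\|w_i\|^2=1+\eps$, and $\ip{w_i}{x}\ge1+\eps$ for all $x\in A_i$. The half-spaces $\{x:\ip{w_i}{x}>0\}$, together with $\rr^d$ for $i>m$, form a classifier with margin at least $\sqrt{1+\eps}$. By Lemma \ref{lem:weak}, $\gamma(A)\ge\sqrt{1+\eps}>1$. By \eqref{eq:mp}, every point of $A$ has norm at most $4\eps\sqrt m+1+T\le\rho/2+1\le\rho$. So $A$ is $\rho$-bounded.

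Now let $G$ have margin at least $(1-\eps)\gamma(A)$. Write each $G_i\ne\rr^d$ as $\{x:g_i(x)>0\}$, where $g_i(x)=\ip{u_i}{x}-b_i$. On $A_i$ we have
\[
g_i\ge(1-\eps)\sqrt{1+\eps}=(1-\eps)+T\tau.
\]
Let $J$ be the set of tilted classes, and suppose that $J\in\mathcal J$. We show that $z_J$ lies in every $G_i\neq\rr^d$, which contradicts $\bigcap_iG_i=\emptyset$.

If $i>m$, then $z_J\in A_i\subset G_i$. If $i\in J$, then $z_J+(1-\eps)v_i\in A_i$, so $g_i(z_J)\ge T\tau>0$. If $i\in[m]\setminus J$, choose $j$ with $\ip{u_i}{e_{ij}}<\tau$. Since $z_J+(1-\eps)v_i+Te_{ij}\in A_i$, we have $g_i(z_J)\ge T\tau-T\ip{u_i}{e_{ij}}>0$.
\end{proof}

We first show that Theorem \ref{thm:margin-upper} is sharp in all four parameters.

\begin{theorem}\label{thm:margin-lower}
There is an absolute constant $c_0>0$ with the following property. For all $d\ge1$, $k\ge2$, $\rho\ge2$, and $0<\eps<1$, there is a $\rho$-bounded data set $A$ without empty classes such that every separable $A'\subset A$ whose (MTSVM) has margin at least $(1-\eps)\gamma(A)$ on $A$ satisfies $|A'|\ge c_0s$.
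\end{theorem}

\begin{proof}
If $d=1$ or $\rho^2/\eps<1024$, then $s$ is bounded by an absolute constant, because $\rho^2/\eps^2\le(\rho^2/\eps)^2$. In that case take $A_1=\{x\}$ and $A_2=\dots=A_k=\{-x\}$ with $x\ne0$.

Otherwise, let $m$ be the largest even integer and $p$ the largest integer that satisfy \eqref{eq:mp}, $m\le d/2+1$, and $p\le d/2$. They exist, and $mp$ is at least an absolute constant times $s$. Since $p\le d-m+1$, we may use the construction with $e_{ij}=(-1)^ie_j$, where $e_1,e_2,\dots$ is the standard basis of $\rr^{d-m+1}$.

Let $A'$ be as in the statement and let $c$ be a center of $A'$. Suppose that there are tilted classes $i$ and $i'$ of opposite parities with $|A'_i|,|A'_{i'}|<p/2$. Each data point has at most one non-zero coordinate in $\rr^{d-m+1}$, so some $e_j$ with $j\le p$ is orthogonal to all of $A'_i\cup A'_{i'}$. Since $c+\gamma(A')u_i\in\conv A_i'$, and likewise for $i'$, we obtain
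\[
\ip{u_i}{e_j}=-\frac{\ip{c}{e_j}}{\gamma(A')}=\ip{u_{i'}}{e_j}.
\]
This is impossible, because one side is at least $\tau$ and the other is at most $-\tau$.

Hence, for one of the two parities, every tilted class of that parity has at least $p/2$ points in $A'$. By Lemma \ref{lem:tilt}, there are more than $m/4$ tilted classes of each parity. Thus $|A'|>mp/8$.
\end{proof}

In high dimension, no other way of building a classifier from a subset does better. Here we need no measurability or equivariance assumption.

\begin{theorem}\label{thm:margin-any}
There is an absolute constant $c_1>0$ with the following property. Let $k\ge2$, $\rho\ge2$, and $0<\eps<1$, and let $d$ be sufficiently large in terms of these. Let $\Gamma$ be any map from data sets in $\rr^d$ to classifiers. There is a $\rho$-bounded data set $A$ without empty classes such that every $A'\subset A$ for which $\Gamma(A')$ has margin at least $(1-\eps)\gamma(A)$ on $A$ satisfies
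\[
|A'|\ge c_1\,\frac{\rho^2}{\eps}\,\min\Big\{k,\frac{\rho^2}{\eps^2}\Big\}.
\]
\end{theorem}

\begin{proof}
If $\rho^2/\eps<1024$, it is enough to force $|A'|\ge1$. For this, translate the two-point example from the previous proof so that the classifier assigned to the empty data set has margin zero on it.

Otherwise, let $m$ be the largest even integer and $p$ the largest integer satisfying \eqref{eq:mp}. Put $D=d-m+1$. Choose an injection $\varphi:[m/2]\times[p]\to[D]$ uniformly at random, and use the construction with
\[
e_{ij}=(-1)^ie_{\varphi(\lceil i/2\rceil,\,j)}.
\]
The points of $A$ are indexed by a finite set $\Lambda$ of pairs $(i,J)$ and triples $(i,J,j)$, which depends neither on $d$ nor on $\varphi$. We say that a triple $(i,J,j)$ \textit{uses} the argument $(\lceil i/2\rceil,j)$ of $\varphi$. The corresponding point depends on $\varphi$ only through its value at that argument. Points indexed by pairs do not depend on $\varphi$.

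Fix $\Lambda'\subset\Lambda$ and an argument $(h,j)$ used by no element of $\Lambda'$. Condition on the values of $\varphi$ at all other arguments. This determines the subset $A'$ indexed by $\Lambda'$, and hence the unit normals $u_i$ of $\Gamma(A')$. At most $m/\tau^2$ indices $l\in[D]$ satisfy $|\ip{u_i}{e_l}|\ge\tau$ for some $i\le m$. The probability that $\varphi(h,j)$ is one of them is at most $m/(\tau^2(D-mp))$. There are at most $2^{|\Lambda|}mp$ choices of $\Lambda'$ and $(h,j)$. So, for large $d$, we can fix $\varphi$ for which none of these events occurs.

Let $A'$ be as in the statement, and index it by a set $\Lambda'$ with $|\Lambda'|=|A'|$. By the choice of $\varphi$, if class $i$ is tilted for $\Gamma(A')$, then $\Lambda'$ uses $(\lceil i/2\rceil,j)$ for every $j\in[p]$. By Lemma \ref{lem:tilt}, the tilted classes give more than $3m/8$ values of $\lceil i/2\rceil$. Each index uses at most one argument, so $|A'|>3mp/8$.
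\end{proof}

\section{Computation}\label{sec:computation}

Finding a center is a second-order cone program of size polynomial in $|A|$, $k$, and $d$; see \cite{ZT} for approximation algorithms. For convex polygons in the plane there is an exact linear-time algorithm \cite{JMB}. In any fixed dimension, (MTSVM) can be computed exactly by nesting two standard algorithms for LP-type problems. We work in the real RAM model, where semialgebraic problems of size bounded in terms of $d$ take constant time.

Consider an LP-type problem with $h$ constraints and combinatorial dimension $\nu$. The algorithm of Sharir and Welzl \cite{SW} finds at most $\nu$ constraints with the same optimum, using an expected number $O_\nu(h)$ of operations on at most $\nu+1$ constraints each. Clarkson's reweighting algorithm \cite{Cla95, GW} solves the problem in an expected number $O(\nu\log h)$ of rounds. In each round it solves a subproblem with $O(\nu^2)$ constraints and tests all constraints against the solution. By Helly's theorem, a convex program in $\nu$ variables whose objective has compact sublevel sets is LP-type of dimension at most $\nu+1$, when ties are broken lexicographically \cite{Ame}.

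\begin{theorem}
The (MTSVM) of a separable data set with $n$ points in $k$ non-empty classes can be computed in expected time $O_d(n\log k)$.
\end{theorem}

\begin{proof}
Fix $\eta>0$ and let $g_i(c)=\eta\|c\|^2+\dist(c,\conv A_i)^2$. For non-empty $J\subset[k]$, the strictly convex function $\max_{i\in J}g_i$ has a unique minimizer $c_J$. Finding $c_{[k]}$ is an LP-type problem of dimension $O(d)$ with one constraint per class. Clarkson's algorithm solves it in $O_d(\log k)$ expected rounds. Computing the distance from a point to $\conv A_i$ is itself LP-type, so testing all the classes takes expected time $O_d(n)$ per round.

In each round we must also find $c_J$ for a set $J$ of $O(d^2)$ classes. The identity $\max_i\|y_i\|^2=\max_w\big(\sum_i\ip{w_i}{y_i}-\frac14(\sum_i\|w_i\|)^2\big)$ and the minimax theorem show that $\min_c\max_{i\in J}g_i(c)$ is the maximum of
\[
\sum_{i\in J}b_i-\frac14\Big(\sum_{i\in J}\|w_i\|\Big)^2-\frac1{4\eta}\Big\|\sum_{i\in J}w_i\Big\|^2
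\qquad\text{subject to }b_i\le\ip{w_i}{x}\quad(i\in J,\ x\in A_i).
\]
This is a convex program in $O(d^3)$ variables with at most $n$ constraints. If one constraint from each class is always enforced, the superlevel sets of the objective are compact. The Sharir--Welzl algorithm then finds, in expected time $O_d(n)$, a subset $B\subset A_J$ of $O_d(1)$ points that meets every class in $J$ and has the same optimal value. Since $\conv B_i\subset\conv A_i$, the minimizer $c$ for $B$ is also the minimizer $c_J$ for $A_J$.

Every geometric test above is a first-order statement of bounded size about $\eta$ and $O_d(1)$ data points. Its truth value is constant for all small $\eta>0$, and quantifier elimination finds this value in constant time. We can therefore run the algorithm for all small $\eta$ at once. It returns $c_{[k]}$ as a semialgebraic function of $\eta$ defined by $O_d(1)$ data points. For any center $z$ we have
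\[
\eta\|c_{[k]}\|^2+\max_i\dist(c_{[k]},\conv A_i)^2\le\eta\|z\|^2+\gamma(A)^2.
\]
Thus $\|c_{[k]}\|\le\|z\|$. A bounded semialgebraic function has a limit as $\eta\to0$, and the same inequality shows that this limit is a center.

Given the center, we find the tight classes and their vectors $u_i$ in expected time $O_d(n)$. We then find the elements of the required basis in decreasing order. Let $I_0$ be the set found so far. If $0\in\conv\{u_i:i\in I_0\}$, we stop. Otherwise the next element is the least $j$ for which the origin is in the convex hull of the vectors $u_i$ with $i\in I_0$ or with $i\le j$ tight. This takes at most $d+1$ binary searches, and each step of a search is a linear program with $O(d)$ variables and at most $k$ constraints. Their total expected cost is $O_d(k\log k)$.
\end{proof}

\begin{thebibliography}{ABMT20}

\bibitem[AFS22]{AFS} H.~Adams, E.~Farnell, and B.~Story, \emph{Support vector machines and Radon's theorem}, Found. Data Sci. \textbf{4} (2022), 467--494.

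\bibitem[ABMT20]{ABMT} K.~Adiprasito, I.~B\'ar\'any, N.~H. Mustafa, and T.~Terpai, \emph{Theorems of Carath\'eodory, Helly, and Tverberg without dimension}, Discrete Comput. Geom. \textbf{64} (2020), 233--258.

\bibitem[Ame94]{Ame} N.~Amenta, \emph{Helly-type theorems and generalized linear programming}, Discrete Comput. Geom. \textbf{12} (1994), 241--261.

\bibitem[BC08]{BC} M.~B\u{a}doiu and K.~L. Clarkson, \emph{Optimal core-sets for balls}, Comput. Geom. \textbf{40} (2008), 14--22.

\bibitem[BO96]{BO} I.~B\'ar\'any and S.~Onn, \emph{Colourful linear programming}, Integer Programming and Combinatorial Optimization, Lecture Notes in Comput. Sci. 1084, Springer, 1996, 1--15.

\bibitem[BGV92]{BGV} B.~E. Boser, I.~M. Guyon, and V.~N. Vapnik, \emph{A training algorithm for optimal margin classifiers}, Proc. 5th Workshop on Computational Learning Theory, 1992, 144--152.

\bibitem[Cla95]{Cla95} K.~L. Clarkson, \emph{Las Vegas algorithms for linear and integer programming when the dimension is small}, J. ACM \textbf{42} (1995), 488--499.

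\bibitem[Cla10]{Cla10} K.~L. Clarkson, \emph{Coresets, sparse greedy approximation, and the Frank--Wolfe algorithm}, ACM Trans. Algorithms \textbf{6} (2010), Article 63.

\bibitem[CS01]{CS} K.~Crammer and Y.~Singer, \emph{On the algorithmic implementation of multiclass kernel-based vector machines}, J. Mach. Learn. Res. \textbf{2} (2001), 265--292.

\bibitem[GJ09]{GJ} B.~G\"artner and M.~Jaggi, \emph{Coresets for polytope distance}, Proc. 25th Symposium on Computational Geometry, 2009, 33--42.

\bibitem[GW96]{GW} B.~G\"artner and E.~Welzl, \emph{Linear programming -- randomization and abstract frameworks}, STACS 96, Lecture Notes in Comput. Sci. 1046, Springer, 1996.

\bibitem[JMB96]{JMB} S.~Jadhav, A.~Mukhopadhyay, and B.~Bhattacharya, \emph{An optimal algorithm for the intersection radius of a set of convex polygons}, J. Algorithms \textbf{20} (1996), 244--267.

\bibitem[JKZ+12]{JKZSM} R.~Jenssen, M.~Kloft, A.~Zien, S.~Sonnenburg, and K.-R. M\"uller, \emph{A scatter-based prototype framework and multi-class extension of support vector machines}, PLoS ONE \textbf{7} (2012), e42947.

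\bibitem[LW86]{LW} N.~Littlestone and M.~K. Warmuth, \emph{Relating data compression and learnability}, technical report, University of California, Santa Cruz, 1986.

\bibitem[MPRS12]{MPRS} Y.~Mroueh, T.~Poggio, L.~Rosasco, and J.-J. Slotine, \emph{Multiclass learning with simplex coding}, Advances in Neural Information Processing Systems 25, 2012, 2789--2797.

\bibitem[NAS12]{NAS} N.~M. Nam, N.~T. An, and J.~Salinas, \emph{Applications of convex analysis to the smallest intersecting ball problem}, J. Convex Anal. \textbf{19} (2012), 497--518.

\bibitem[Pis81]{Pis} G.~Pisier, \emph{Remarques sur un r\'esultat non publi\'e de B.~Maurey}, S\'eminaire d'Analyse Fonctionnelle 1980--1981, \'Ecole Polytechnique, Exp. No.~V.

\bibitem[Sar92]{Sar} K.~S. Sarkaria, \emph{Tverberg's theorem via number fields}, Israel J. Math. \textbf{79} (1992), 317--320.

\bibitem[SW92]{SW} M.~Sharir and E.~Welzl, \emph{A combinatorial bound for linear programming and related problems}, STACS 92, Lecture Notes in Comput. Sci. 577, Springer, 1992, 567--579.

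\bibitem[Sob24]{Sob} P.~Sober\'on, \emph{Tverberg's theorem and multi-class support vector machines}, arXiv:2404.16724 (2024).

\bibitem[Tve66]{Tve} H.~Tverberg, \emph{A generalization of Radon's theorem}, J. London Math. Soc. \textbf{41} (1966), 123--128.

\bibitem[Vee15]{Vee} P.~Veelaert, \emph{Combinatorial properties of support vectors of separating hyperplanes}, Ann. Math. Artif. Intell. \textbf{75} (2015), 89--115.

\bibitem[ZT24]{ZT} J.~Zheng and T.-S. Tan, \emph{Approximation algorithms for smallest intersecting balls}, arXiv:2406.11369 (2024).

\end{thebibliography}
\end{document}
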